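# The Effective Delay in Cooperative Online Learning with Feedback Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

A network of randomly activated agents faces a common loss sequence, observes it through a feedback graph, and passes observations along at one hop per round. The known bound on the network regret grows with the diffusion radius of the messages and with the independence number of a strong product of graphs. We replace the radius by an explicit *effective delay*, which depends on the network, the activation probabilities and the horizon. A lower bound against all algorithms shows that this is the right quantity for every connected network and all activation probabilities, once the horizon is roughly the squared diameter. This determines the minimax network regret up to universal constants for expert and bandit feedback, and up to a logarithmic factor for general feedback graphs. We also remove the strong product from the known bound, for any radius and for agents unaware of the topology.

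## 1 Introduction

In online learning with a feedback graph $F$ on $K$ actions (Mannor and Shamir, 2011), playing an action reveals the losses of its neighbors in $F$. The complete graph gives expert feedback and the edgeless graph gives bandit feedback. If $\alpha$ is the independence number of $F$, a single learner can achieve regret of order $\sqrt{\alpha\ln(eK/\alpha)\,T}$ over $T$ rounds (Eldowa et al., 2023).

In the cooperative version, agents sit on a communication network $N$. In each round agent $v$ is asked to play with probability $q(v)$, and its observations then spread up to a diffusion radius $n$. With $Q=\sum_v q(v)$, the main theorem of Cesa-Bianchi, Cesari and Della Vecchia (2024), henceforth CCD, bounds the network regret $R_T$ by

$$\frac{R_T}{Q}=O\left(\sqrt{\Big(1+n+\frac{\alpha(N^n\boxtimes F)}{Q}\Big)T\ln K}\right).\tag{1}$$

Their lower bound does not involve the delay term $n$. It also concerns specially chosen activation probabilities, a restricted class of pairs of graphs, and agents that are oblivious to the network. They leave open the minimax regret of unrestricted agents.

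We answer this question for connected networks on which messages may travel any distance. Let $D$ be the diameter of $N$ and $\delta$ its shortest-path distance. For integers $a\ge1$ define

$$m_a(v)=\sum_{u:\,\delta(u,v)<a}q(u),\qquad \phi(a)=\sum_v\frac{q(v)}{Q}\min\{1,\,a\,m_a(v)\}.$$

Up to a constant factor, $\phi(a)$ is the probability that an agent drawn in proportion to $q$ has an activation at distance less than $a$ during $a$ given rounds. The **effective delay** is

$$n_T=\max_{1\le a\le D}\ \min\left\{a,\ \frac{a^2\ln K}{\phi(a)^2\,T}\right\},\tag{2}$$

with $n_T=0$ if $D=0$. It is at most $D$ and tends to zero as $T$ grows. Our main result, Theorem 1, is

$$\frac{R_T}{Q}=O\left(\sqrt{\Big((1+n_T)\ln K+\frac{\alpha\ln(eK/\alpha)}{Q}\Big)T}\right).\tag{3}$$

Theorem 3 gives lower bounds for **every** connected $N$, **every** $q$ and **every** algorithm, when $T\ge(D+1)^2\log_2K$. The first term of (3) is necessary for all $F$. Once $QT$ is large enough, the second is necessary for balanced unions of cliques, which include experts and bandits. For all other $F$ it is necessary apart from its logarithm.

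The algorithm behind (3) uses the topology, which it can learn at no cost in order. For agents that remain oblivious to it, and for any $n$, Theorem 2 replaces $\alpha(N^n\boxtimes F)$ in (1) by $\alpha(N^n)\,\alpha$. This product is never larger, and it can be $O(\ln^2K)$ when the former is at least $K$.

| Setting | From (1) | This paper |
|---|---|---|
| Connected $N$, $n=D$ | $\sqrt{(1+D+\alpha/Q)T\ln K}$ | (3) |
| Oblivious agents, any $n$ | $\sqrt{(1+n+\alpha(N^n\boxtimes F)/Q)T\ln K}$ | $\sqrt{(1+n+\alpha(N^n)\alpha/Q)T\ln K}$ |
| Grid of $M$ agents | $M^{1/6}\sqrt T$ | $\Theta(\sqrt T+M^{1/5}T^{2/5})$ |
| Star of paths, active hub | $\sqrt{DT}$ | $\Theta(\sqrt T)$ |

*Table 1: Bounds on $R_T/Q$. The last two rows are the examples of Section 6, with (1) optimized over $n$.*

The main technical step is Lemma 1. Agents share a stale distribution and correct it by occasionally copying a recently observed action that did well. Many agents may have nothing recent to copy. The lemma lets better placed agents copy more often, so that the *network average* receives exactly the correction it needs at every time scale. This compensation is essential: the minimax network regret can be polynomially smaller than the average of the agents' worst-case regrets (Example 2). Hence (3) cannot be proved by bounding each agent's worst case separately.

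## 2 Further related work

**Adversarial losses.** Bound (1) generalizes results for bandits (Cesa-Bianchi, Gentile and Mansour, 2019) and for experts (Cesa-Bianchi, Cesari and Monteleoni, 2020). For agents that are always active, Bar-On and Mansour (2019) and Yi and Vojnović (2023) bound individual regret in terms of vertex degrees, by letting agents adopt the distribution of a nearby center. Qiu, Zhang and Cesa-Bianchi (2026) allow agent-specific losses. For $M$ always active agents and spectral gap $\gamma$, they obtain the rate $\widetilde\Theta(\sqrt{(\gamma^{-1/2}+K/M)T})$. In all these bounds the coefficient of $\sqrt T$ depends on the topology, however large $T$ is.

**Stochastic losses.** With i.i.d. losses an old observation is as useful as a new one, and the effect of the network can be confined to lower-order terms (Martínez-Rubio et al., 2019). Against an adversary the age of an observation matters, and (2) measures by how much.

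**Techniques we borrow.** Interleaving copies of a learner, and proving lower bounds with piecewise constant losses, go back to Weinberger and Ordentlich (2002). Qiu et al. (2026) also alternate two learners over blocks. Our regularizer combines the hybrid form of Zimmert and Seldin (2020) with the Tsallis exponent of Eldowa et al. (2023).

Copying an action with probability equal to its payoff produces the replicator drift (Schlag, 1998). Lazarsfeld and Alistarh (2023) use such rules for no-regret learning, and Geulen et al. (2010) use a related keep-or-resample step. Here imitation serves to cancel the cost of delay, and it has to be allocated across agents and ages.

## 3 Notation and setting

All graphs are undirected with a loop at each vertex. We write $\mathcal N^G(x)$ for the neighborhood of $x$ in $G$, which includes $x$, and $\alpha(G)$ for the independence number. The graph $G^n$ joins vertices at distance at most $n$. Two pairs are adjacent in $G\boxtimes G'$ when they are adjacent in both coordinates. The simplex on $[K]$ is $\Delta_K$, its vertices are $e_i$, and $\operatorname{Var}_p,\operatorname{Cov}_p$ refer to an action drawn from $p$.

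We use the model of CCD. An instance consists of:

1. a network $N$ on a finite set $A$ of agents, and a diffusion radius $n$;
2. a known feedback graph $F$ on $[K]$, with $K\ge2$ and $\alpha=\alpha(F)$;
3. activation probabilities $q(v)\in(0,1]$, with sum $Q$ and weights $w(v)=q(v)/Q$;
4. losses $\ell_1,\ell_2,\ldots\in[0,1]^K$, fixed in advance.

In round $t$, every agent $v$ chooses the action $I_t(v)$ that it will play if activated. Each $v$ then joins the active set $\mathcal A_t$ independently with probability $q(v)$. An active agent pays $\ell_t(I_t(v))$ and sees $\ell_t$ on $\mathcal N^F(I_t(v))$. Finally, any agent may broadcast. A message sent by $u$ in round $s$ reaches each $v$ with $\delta(u,v)\le n$ at the end of round $s+\delta(u,v)$. Thus $v$ can use it in round $s+a$ exactly when $\delta(u,v)<a$.

Let $i^\star$ minimize $\sum_{t\le T}\ell_t(i)$. Since $I_t(v)$ is independent of $\mathcal A_t$, the network regret is

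$$R_T=\mathbb E\sum_{t=1}^T\sum_{v\in\mathcal A_t}\big(\ell_t(I_t(v))-\ell_t(i^\star)\big)=Q\sum_vw(v)R_T(v),$$

where $R_T(v)=\mathbb E\sum_{t\le T}(\ell_t(I_t(v))-\ell_t(i^\star))$.

Under the *oblivious network interface* of CCD, all agents run one algorithm from one initialization, and their updates do not distinguish their own activations from those of others. Each agent knows only the pairs $(u,q(u))$ within distance $n$. We impose this in Section 4.1 only.

## 4 Upper bound

Let $N$ be connected and $n\ge D$. For now the agents know $N$, $q$ and $T$; Remark 1 removes this assumption. Set

$$B=D+1,\quad d=\lfloor n_T\rfloor,\quad \eta=\frac1{16}\sqrt{\frac{\ln K}{(1+n_T)T}},\quad b=\frac1{2\ln(eK/\alpha)},\quad \beta=\sqrt{\frac{2K^bQ}{9b\,\alpha^{1-b}T}}.$$

Split time into blocks $\mathcal T_1,\mathcal T_2,\ldots$ of $B$ rounds, the last possibly shorter, and let $L_k=\sum_{t\in\mathcal T_k}\ell_t$. During block $k$ all agents hold the same distribution $p_k$. This distribution and the probabilities $\theta_a$ are defined below.

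> **Algorithm 1** (agent $v$, round $t\in\mathcal T_k$)
>
> 1. Draw $J_t(v)\sim p_k$ and toss a fair coin.
> 2. On heads, set $I_t(v)=J_t(v)$. If active, broadcast a *probe* containing $t$, $v$, $J_t(v)$ and the observed losses.
> 3. On tails, scan the ages $a=d+1,d+2,\ldots$ while $t-a\in\mathcal T_k$. Whenever $v$ holds a probe from round $t-a$ (its own count too), stop with probability $\theta_a$.
> 4. If the scan stops at $a$, let $J$ be the action in the held probe from round $t-a$ with the smallest sender index. With probability $1-\ell_{t-a}(J)$, set $I_t(v)=J$.
> 5. If $I_t(v)$ has not been set, let $I_t(v)=J_t(v)$.

With $P_k(i)=\sum_{j\in\mathcal N^F(i)}p_k(j)$, the probes of block $k$ give the estimate

$$\widehat L_k(i)=\frac{2}{Q\,P_k(i)}\sum_{t\in\mathcal T_k}\sum_{v\in A}\ell_t(i)\,\mathbb I\{v\text{ sends a probe in round }t,\ J_t(v)\in\mathcal N^F(i)\}.$$

Odd and even blocks run separate copies of follow-the-regularized-leader:

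$$p_k=\operatorname*{argmin}_{x\in\Delta_K}\Big\{\Psi(x)+\sum_{j<k,\ j\equiv k\ (\mathrm{mod}\ 2)}\langle x,\widehat L_j\rangle\Big\},\qquad \Psi(x)=\frac2\eta\sum_ix_i\ln x_i+\frac1\beta\sum_i\psi(x_i),$$

where $\psi(y)=(y-y^{1-b})/b$. The minimizer has full support. All probes of block $k-2$ reach every agent before block $k$ starts, so every agent can compute $p_k$.

It remains to choose $\theta_a$. In round $t$, agent $v$ holds a probe from round $t-a$ with probability

$$\pi_a(v)=1-\prod_{u:\,\delta(u,v)<a}\big(1-q(u)/2\big).$$

These events are independent across ages, since they concern different rounds. Starting from $S_{d+1}(v)=1$, define for $d<a\le D$

$$\theta_a=\frac{4\eta}{\sum_vw(v)\pi_a(v)S_a(v)},\qquad S_{a+1}(v)=S_a(v)\big(1-\theta_a\pi_a(v)\big).\tag{4}$$

Provided the $\theta_a$ are probabilities, $S_a(v)$ is the probability that the scan of $v$ has not stopped before age $a$. The key lemma shows that they are.

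**Lemma 1.** *For every $d<a\le D$, we have $\theta_a\in(0,1]$ and $\sum_vw(v)S_a(v)\pi_a(v)\theta_a=4\eta$.*

*Proof.* Since $a>n_T$, definition (2) forces $a^2\ln K/(\phi(a)^2T)\le n_T$. Therefore $\phi(a)\ge16\eta a$. Moreover,

$$\pi_a(v)\ge1-e^{-m_a(v)/2}\ge\tfrac13\min\{1,m_a(v)\}\ge\frac{\min\{1,a\,m_a(v)\}}{3a}.$$

We argue by induction on $a$. If the claim holds at all smaller ages, then $S_a(v)\in[0,1]$, and (4) gives

$$\sum_vw(v)\big(1-S_a(v)\big)=4\eta(a-d-1)\le4\eta a.$$

For $x,S\in[0,1]$ we have $xS\ge x-(1-S)$. Hence

$$\sum_vw(v)\pi_a(v)S_a(v)\ge\frac1{3a}\sum_vw(v)\min\{1,a\,m_a(v)\}S_a(v)\ge\frac{\phi(a)-4\eta a}{3a}\ge4\eta.$$

So $\theta_a\in(0,1]$, and the identity follows from (4). ∎

Every age above $d$ is thus used with the same average probability. As a result, the corrections add up to a variance with a negative sign. Let $\mathbb E_k$ denote expectation given the history before block $k$.

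**Lemma 2.** *For every block $k$,*

$$\mathbb E_k\sum_{t\in\mathcal T_k}\sum_vw(v)\ell_t(I_t(v))\le\langle p_k,L_k\rangle-\eta\operatorname{Var}_{p_k}(L_k)+\frac{\eta(2d+1)}4|\mathcal T_k|.$$

*Proof.* Write $p=p_k$. Whether and where a scan stops, and which sender it selects, depend only on activations and coin tosses. Given the history, these are independent of the draws $J_s(u)$ made in the block.

On heads, or if the scan does not stop, the expected loss of $v$ in round $t$ is therefore $\langle p,\ell_t\rangle$. If the scan stops at round $s=t-a$, then $J$ and $J_t(v)$ are independent draws from $p$, and the expected loss is

$$\mathbb E_k\big[(1-\ell_s(J))\,\ell_t(J)+\ell_s(J)\,\ell_t(J_t(v))\big]=\langle p,\ell_t\rangle-\operatorname{Cov}_p(\ell_s,\ell_t).$$

This case has probability $\frac12S_a(v)\pi_a(v)\theta_a$. All ages within a block are at most $D$, so Lemma 1 shows that the left-hand side of the claim equals

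$$\langle p,L_k\rangle-2\eta\sum_{\substack{s,t\in\mathcal T_k\\ t-s>d}}\operatorname{Cov}_p(\ell_s,\ell_t)=\langle p,L_k\rangle-\eta\operatorname{Var}_p(L_k)+\eta\sum_{\substack{s,t\in\mathcal T_k\\ |t-s|\le d}}\operatorname{Cov}_p(\ell_s,\ell_t).$$

The last sum has at most $(2d+1)|\mathcal T_k|$ terms, each at most $1/4$. ∎

The same variance, with a positive sign, is the price of updating once per block. We write $\mathcal D_f$ for the Bregman divergence of $f$.

**Lemma 3.** *Suppose $\eta B\le1$. Let $p\in\Delta_K$ have full support, $L\in[0,B]^K$, $\widehat L\in[0,\infty)^K$ and $\xi=\widehat L-L$. For all $x\in\Delta_K$,*

$$\langle p-x,\widehat L\rangle-\mathcal D_\Psi(x,p)\le\eta\operatorname{Var}_p(L)+\frac{9\beta}2\sum_ip_i^{1+b}\xi_i^2.$$

*Proof.* The left-hand side equals $\big[\langle p-x,L\rangle-\frac1\eta\mathrm{KL}(x\|p)\big]+\sum_if_i(x_i)$, where

$$f_i(y)=(p_i-y)\xi_i-\frac1\eta\Big(y\ln\frac y{p_i}-y+p_i\Big)-\frac1\beta\mathcal D_\psi(y,p_i).$$

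By the variational formula for relative entropy, the bracket is at most $\frac1\eta\ln\sum_ip_ie^{\eta(\langle p,L\rangle-L_i)}$. Since $e^z\le1+z+z^2$ for $z\le1$, this is at most $\eta\operatorname{Var}_p(L)$.

Next, $\xi_i\ge-B$ gives $f_i'(y)\le B-1/\eta\le0$ for $y\ge ep_i$. So $f_i$ is maximized on $[0,ep_i]$. On that interval $\psi''(y)=(1-b)y^{-1-b}\ge p_i^{-1-b}/9$, because $b\le1/2$. Dropping the entropic term, which is nonpositive, we get

$$\max_yf_i(y)\le\max_{z\in\mathbb R}\Big\{z\xi_i-\frac{z^2}{18\beta p_i^{1+b}}\Big\}=\frac{9\beta}2p_i^{1+b}\xi_i^2.\qquad∎$$

**Theorem 1.** *Let $N$ be connected and $n\ge D$. For all $F$, $q$, $T$ and all loss sequences, Algorithm 1 satisfies*

$$\frac{R_T}Q\le65\sqrt{(1+n_T)\,T\ln K}+16\sqrt{\frac{\alpha\ln(eK/\alpha)\,T}{Q}}.$$

*Proof.* Since $R_T/Q\le T$, we may assume $T\ge(1+n_T)\ln K$. We first check that $\eta B\le1$. If $n_T=D$, then $\eta\le1/(16(1+n_T))\le1/B$. Otherwise $D\ge1$, and taking $a=D$ in (2) gives $n_T\ge D^2\ln K/T$, because $\phi\le1$. Hence $\eta\le1/(16D)\le1/B$.

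Given the history before block $k$, the indicators in $\widehat L_k(i)$ are independent with means $q(v)P_k(i)/2$. So $\xi_k=\widehat L_k-L_k$ satisfies

$$\mathbb E_k\,\xi_k(i)=0,\qquad\mathbb E_k\,\xi_k(i)^2\le\frac{2|\mathcal T_k|}{Q\,P_k(i)}.$$

Fact 1 of Appendix B then gives $\mathbb E_k\sum_ip_k(i)^{1+b}\xi_k(i)^2\le2\alpha^{1-b}|\mathcal T_k|/Q$. Also,

$$\Psi(e_{i^\star})-\min_{\Delta_K}\Psi\le\frac{2\ln K}\eta+\frac{K^b}{b\beta}.$$

Apply Fact 2 to the odd blocks and to the even blocks, bound each stability term by Lemma 3, and take expectations:

$$\mathbb E\sum_k\langle p_k-e_{i^\star},L_k\rangle\le\frac{4\ln K}\eta+\frac{2K^b}{b\beta}+\frac{9\beta\alpha^{1-b}T}Q+\eta\,\mathbb E\sum_k\operatorname{Var}_{p_k}(L_k).$$

When we combine this with Lemma 2, the variances cancel:

$$\frac{R_T}Q\le\frac{4\ln K}\eta+\frac{\eta(2d+1)T}4+\frac{2K^b}{b\beta}+\frac{9\beta\alpha^{1-b}T}Q.$$

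The first two terms sum to at most $(64+\frac1{32})\sqrt{(1+n_T)T\ln K}$. The last two sum to $2\sqrt{18K^b\alpha^{1-b}T/(bQ)}$. Finally, $K^b\alpha^{1-b}/b\le2\sqrt e\,\alpha\ln(eK/\alpha)$ and $12e^{1/4}<16$. ∎

**Remark 1 (no prior knowledge).** Let $U(T)$ be the bound of Theorem 1. To learn $N$ and $q$, each agent broadcasts its activation probability and its list of neighbors in round 1. All agents can then start together in round $D+2$. The extra regret is at most $\min\{T,D+1\}$, which is $O(U(T))$ because $n_T\ge\min\{D,D^2\ln K/T\}$.

To dispense with $T$, note that $U$ is nondecreasing and unbounded. Run the algorithm afresh in epochs $j=0,1,\ldots$ of length $T_j=\max\{t:U(t)\le2^jU(1)\}$. An unfinished epoch is analyzed by padding it with zero losses. If round $T$ falls in epoch $j\ge1$, then $T>T_{j-1}$, so the total regret is at most $2^{j+1}U(1)\le4U(T)$.

**Remark 2 (very wide networks).** Fix $r\ge0$ and a maximal independent set of $N^r$. Assign each agent to a nearest member of this set, breaking ties by a fixed order. This gives at most $\alpha(N^r)$ connected cells of diameter at most $2r$. Running Algorithm 1 in each cell and applying the Cauchy–Schwarz inequality gives

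$$R_T/Q=O\Big(\sqrt{\big((1+r)\ln K+\alpha(N^r)\,\alpha\ln(eK/\alpha)/Q\big)T}\Big).$$

Up to a constant, this is at most (1) with radius $r$, at every horizon.

### 4.1 Oblivious agents and arbitrary radius

Now let $N$ and $n$ be arbitrary. Write $\mathcal N(v)$ for the neighborhood of $v$ in $N^n$, and let $\mu(u)=\sum_{v\in\mathcal N(u)}q(v)$, which $u$ knows. The strong product in (1) arises because neighboring agents may sample from unrelated distributions. We avoid it by having each agent play a mixture of its neighbors' proposals.

> **Algorithm 2.** Use blocks $\mathcal T_k$ of $2n+1$ rounds. Each agent $v$ runs two copies of AdaHedge (Fact 3), one for odd and one for even blocks, and obtains proposals $p_k(\cdot,v)$. In block $k$, agent $u$ draws its actions independently from
> $$x_k(\cdot,u)=\sum_{v\in\mathcal N(u)}\frac{q(v)}{\mu(u)}\,p_k(\cdot,v).$$
> It broadcasts its observations, $\mu(u)$ and $x_k(\cdot,u)$. With $X_k(i,u)=\sum_{j\in\mathcal N^F(i)}x_k(j,u)$, agent $v$ feeds the copy for block $k$ the vector
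> $$z_k(i,v)=\sum_{t\in\mathcal T_k}\sum_{u\in\mathcal N(v)}\frac{\ell_t(i)\,\mathbb I\{u\in\mathcal A_t,\ I_t(u)\in\mathcal N^F(i)\}}{\mu(u)\,X_k(i,u)},$$
> and broadcasts the resulting $p_{k+2}(\cdot,v)$.

The first two proposals are uniform. The data of block $k$ arrive within $n$ rounds of its end, and the new proposals arrive within $n+1$ more, in time for block $k+2$. The algorithm respects the oblivious network interface and does not need $T$. Its messages carry one more distribution and one more number than those of CCD.

**Theorem 2.** *For all $N$, $n$, $F$, $q$, $T$ and all loss sequences, Algorithm 2 satisfies*

$$\frac{R_T}Q\le4\sqrt{\Big(2n+1+\frac{\alpha(N^n)\,\alpha}Q\Big)T\ln(eK)}.$$

*Proof.* Let $s(v)=\sum_{u\in\mathcal N(v)}q(u)/\mu(u)$. Exchanging sums gives

$$\sum_vq(v)s(v)=Q,\qquad\sum_uq(u)\,x_k(\cdot,u)=\sum_vq(v)s(v)\,p_k(\cdot,v).$$

Since $\mathbb E_kz_k(\cdot,v)=s(v)L_k$, it follows that

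$$R_T=\sum_vq(v)\,\mathbb E\sum_k\langle p_k(\cdot,v)-e_{i^\star},z_k(\cdot,v)\rangle.$$

The summands of $z_k(i,v)$ are conditionally independent. Splitting its second moment into squared mean and variance yields

$$\mathbb E\sum_k\sum_ip_k(i,v)z_k(i,v)^2\le s(v)^2(2n+1)T+Y(v),$$

where

$$Y(v)=\mathbb E\sum_k|\mathcal T_k|\sum_{u\in\mathcal N(v)}\frac{q(u)}{\mu(u)^2}\sum_i\frac{p_k(i,v)}{X_k(i,u)}.$$

Exchanging sums again separates the two graphs:

$$\sum_vq(v)Y(v)=\mathbb E\sum_k|\mathcal T_k|\sum_u\frac{q(u)}{\mu(u)}\sum_i\frac{x_k(i,u)}{X_k(i,u)}\le T\,\alpha(N^n)\,\alpha.$$

Here we used Fact 1 with $b=0$, first for $F$ and then for $N^n$. Now apply Fact 3 to both copies, followed by the Jensen and Cauchy–Schwarz inequalities:

$$R_T\le\sqrt{8\ln(eK)}\sum_vq(v)\Big(s(v)\sqrt{(2n+1)T}+\sqrt{Y(v)}\Big)\le\sqrt{8\ln(eK)}\Big(Q\sqrt{(2n+1)T}+\sqrt{QT\alpha(N^n)\alpha}\Big).$$

The claim follows from $\sqrt x+\sqrt y\le\sqrt{2(x+y)}$. ∎

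Products of independent sets are independent, so $\alpha(N^n)\alpha\le\alpha(N^n\boxtimes F)$. For a large gap, take $F$ with no clique or independent set larger than $2\log_2K$ (Erdős, 1947), and let $N$ be its complement. The diagonal is independent in $N\boxtimes F$. For $n=Q=1$, bound (1) is then at least of order $\sqrt{KT\ln K}$, while Theorem 2 gives $O(\sqrt{T\ln^3K})$.

This gain concerns a prescribed radius. The graph $N^{2n}$ is covered by $\alpha(N^n)$ cliques, so (1) reaches the same order if messages may travel twice as far.

## 5 Lower bound

In this section agents may know $N$, $F$, $q$ and $T$, run different programs, share randomness and send arbitrary messages. The only constraint is speed: what $u$ observes in round $s$ can influence $I_t(v)$ only if $\delta(u,v)<t-s$. Let $h=\lfloor\log_2K\rfloor$, so that $h\ge\frac12\ln K$.

The first lemma stretches in time a standard hard instance for experts (see, e.g., Ben-David et al., 2009). It accounts for what agents gain by observing a stretch before it ends.

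**Lemma 4.** *Let $a,r\ge1$ be integers with $ahr\le T$, and let $\omega$ be a probability vector on $A$. For every algorithm there is a loss sequence with*

$$\sum_v\omega(v)R_T(v)\ge\frac{ah}2\Big(\sqrt{r/2}-r\sum_v\omega(v)\min\{1,(a-1)m_a(v)\}\Big).$$

*Proof.* Fix a surjection $\sigma:[K]\to\{0,1\}^h$. Split the first $ahr$ rounds into intervals of length $a$, indexed by $(j,k)\in[h]\times[r]$, and draw independent fair bits $y_{j,k}$. Throughout interval $(j,k)$ set $\ell_t(i)=\mathbb I\{\sigma_j(i)\ne y_{j,k}\}$. All later losses are zero.

The best action follows the majority bit for each $j$. By Khintchine's inequality, a sum of $r$ independent random signs has expected absolute value at least $\sqrt{r/2}$. The expected loss of the best action is therefore at most $\frac{ah}2(r-\sqrt{r/2})$.

Fix $v$ and a round $t$ in interval $(j,k)$. Let $E$ be the event that some agent at distance less than $a$ from $v$ was active in an earlier round of this interval. Then $\mathbb P(E)\le\min\{1,(a-1)m_a(v)\}$, and $E$ depends only on activations. Conditionally on any activations outside $E$, no observation from the interval can influence $I_t(v)$, so $I_t(v)$ is independent of $y_{j,k}$. Hence $\mathbb E\,\ell_t(I_t(v))\ge\frac12(1-\mathbb P(E))$.

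Summing over rounds and averaging over $v$ proves the bound in expectation over the bits. It therefore holds for some choice of them. ∎

The second lemma concerns the number of observations, and is proved in Appendix A. Its single-agent antecedents are due to Mannor and Shamir (2011) for independent sets and to Chen, He and Zhang (2024) for unions of cliques.

**Lemma 5.** *Let $G_1,\ldots,G_g$ be disjoint sets of $r$ actions each, with $gr\ge2$ and no edges of $F$ between different sets. Suppose that the neighborhood of every action meets at most $\kappa$ of the sets. Then for every algorithm some loss sequence has $R_T/Q\ge\varepsilon T/4$, where*

$$\varepsilon=\min\Big\{\frac1{4\kappa},\ \frac1{128}\sqrt{\frac{g\ln(1+r)}{QT}}\Big\}.$$

**Theorem 3.** *There is a universal $c>0$ with the following property. Let $N$ be connected, let $q$ and $F$ be arbitrary, and let $T\ge(D+1)^2\log_2K$. For any algorithm, let $\mathcal R$ be the supremum of $R_T/Q$ over loss sequences.*

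*(a) We have $\mathcal R\ge c\sqrt{(1+n_T)T\ln K}$.*

*(b) If $QT\ge\alpha^3$, then $\mathcal R\ge c\sqrt{\alpha T/Q}$.*

*(c) If $F$ is a disjoint union of $\alpha$ cliques of size at least $\lfloor K/\alpha\rfloor$, and $QT\ge\alpha\ln(eK/\alpha)$, then $\mathcal R\ge c\sqrt{\alpha\ln(eK/\alpha)T/Q}$.*

*In case (c), the minimax value of $R_T/Q$ is therefore given by (3) up to universal constants.*

*Proof.* (a) We use Lemma 4 with $\omega=w$. Taking $a=1$ and $r=\lfloor T/h\rfloor\ge T/(2h)$ gives

$$\mathcal R\ge\tfrac14\sqrt{hT}.\tag{5}$$

We claim that for every $1\le a\le D$,

$$\mathcal R\ge\tfrac1{24}\min\big\{\sqrt{ahT},\ ah/\phi(a)\big\}.\tag{6}$$

If $\phi(a)>1/3$, then $ah/\phi(a)\le3Dh\le3\sqrt{hT}$, so (6) follows from (5). Otherwise let

$$x=\min\Big\{\frac T{ah},\ \frac1{9\phi(a)^2}\Big\}\ge1,\qquad r=\lfloor x\rfloor\ge x/2.$$

Then $r\phi(a)\le\sqrt r/3$, and Lemma 4 gives

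$$\mathcal R\ge\frac{ah}2\Big(\frac1{\sqrt2}-\frac13\Big)\sqrt r\ge\frac{ah}8\sqrt x,$$

which implies (6). By (2),

$$\sqrt{n_TT\ln K}=\max_{1\le a\le D}\min\big\{\sqrt{aT\ln K},\ a\ln K/\phi(a)\big\}.$$

So (5) and (6) prove (a).

(b) If $\alpha\ge2$, apply Lemma 5 to the singletons of a maximum independent set, with $g=\kappa=\alpha$ and $r=1$. If $\alpha=1$, take $g=\kappa=1$ and $r=2$. In both cases $QT\ge\alpha^3$ makes the second term in $\varepsilon$ the smaller one.

(c) Apply Lemma 5 with one set inside each clique, so that $g=\alpha$, $r=\lfloor K/\alpha\rfloor$ and $\kappa=1$. Since $\frac13\ln(eK/\alpha)\le\ln(1+r)\le\ln(eK/\alpha)$, the second term in $\varepsilon$ is again the smaller one, and it has the required order. ∎

## 6 Examples

In both examples $K=2$ and $1\le Q\le3$. By Theorems 1 and 3, the minimax network regret is then $\Theta(\sqrt{(1+n_T)T})$ whenever $T\ge(D+1)^2$.

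**Example 1 (grid).** Take a square grid of $M$ agents with $q(v)=1/M$, and let $T\ge4M$. For $1\le a\le D$ we have $m_a(v)=\Theta(a^2/M)$, so $\phi(a)=\Theta(\min\{1,a^3/M\})$. Balancing $a$ against $M^2/(a^4T)$ in (2) gives $1+n_T=\Theta(1+(M^2/T)^{1/5})$. The minimax regret is

$$\Theta\big(\sqrt T+M^{1/5}T^{2/5}\big).$$

Since $\alpha(N^n)=\Omega(M/(n+1)^2)$, no radius makes (1) smaller in order than $M^{1/6}\sqrt T$. The price of communication is not simply an additive diameter either: for $M\le T\ll M^2$ the minimax regret is far above $\sqrt T+D$.

**Example 2 (star of paths).** Let $\rho\ge2$ and $T\ge(2\rho+1)^2$. Join $T$ paths of length $\rho$ at a common endpoint, the hub, so that $D=2\rho$. Give each leaf activation probability $1/T$, and let all other agents share a total of $1/T$.

Each leaf has $m_\rho(v)\le2/T$. Hence $\phi(\rho)\le3\rho/T$ and $n_T=\Theta(D)$. The minimax regret is $\Theta(\sqrt{DT})$.

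Now make the hub always active and change nothing else. Then $\phi(a)\ge1/3$ for all $a$, so $n_T=O(1)$ and the minimax regret drops to $\Theta(\sqrt T)$. Bound (1) remains $\Omega(\sqrt{DT})$ for every radius, because $\alpha(N^n)\ge T$ when $n<D$.

The leaves still carry a constant fraction of the activations, and each still has $m_\rho(v)\le2/T$. Apply Lemma 4 with $\omega$ concentrated on a leaf, $a=\rho$ and $r=\lfloor T/\rho\rfloor$. It shows that each leaf has worst-case regret $\Omega(\sqrt{DT})$ under any algorithm. On the sequences that hurt the leaves, the hub makes up the difference with negative regret.

## 7 Conclusions

On a connected network, and at horizons beyond $(D+1)^2\log_2K$, the topology enters the network regret through the single number $n_T$. The feedback graph enters through a separate term, which matches the known single-agent rate for $QT$ plays. The strong product is not needed in the upper bound even when agents are oblivious and the radius is fixed.

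Several questions remain. We do not determine the minimax regret at shorter horizons. For general $F$, our bounds on the second term differ by the factor $\sqrt{\ln(eK/\alpha)}$, as do the single-agent bounds on which they build. We also do not know whether (3) is attainable by agents that never learn the topology, and we have not treated directed feedback graphs.

## References

- Y. Bar-On and Y. Mansour. Individual regret in cooperative nonstochastic multi-armed bandits. *NeurIPS*, 2019.
- S. Ben-David, D. Pál and S. Shalev-Shwartz. Agnostic online learning. *COLT*, 2009.
- N. Cesa-Bianchi, T. Cesari and R. Della Vecchia. Cooperative online learning with feedback graphs. *TMLR*, 2024. arXiv:2106.04982.
- N. Cesa-Bianchi, T. Cesari and C. Monteleoni. Cooperative online learning: keeping your neighbors updated. *ALT*, 2020.
- N. Cesa-Bianchi, C. Gentile and Y. Mansour. Delay and cooperation in nonstochastic bandits. *JMLR*, 2019.
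- H. Chen, Y. He and C. Zhang. On interpolating experts and multi-armed bandits. *ICML*, 2024.
- S. de Rooij, T. van Erven, P. Grünwald and W. Koolen. Follow the leader if you can, hedge if you must. *JMLR*, 2014.
- K. Eldowa, E. Esposito, T. Cesari and N. Cesa-Bianchi. On the minimax regret for online learning with feedback graphs. *NeurIPS*, 2023.
- P. Erdős. Some remarks on the theory of graphs. *Bull. AMS*, 1947.
- S. Geulen, B. Vöcking and M. Winkler. Regret minimization for online buffering problems using the weighted majority algorithm. *COLT*, 2010.
- T. Lattimore and C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.
- J. Lazarsfeld and D. Alistarh. Simple opinion dynamics for no-regret learning. arXiv:2306.08670, 2023.
- S. Mannor and O. Shamir. From bandits to experts: on the value of side-observations. *NeurIPS*, 2011.
- D. Martínez-Rubio, V. Kanade and P. Rebeschini. Decentralized cooperative stochastic bandits. *NeurIPS*, 2019.
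- H. Qiu, M. Zhang and N. Cesa-Bianchi. Near-optimal regret for distributed adversarial bandits: a black-box approach. arXiv:2602.06404, 2026.
- K. Schlag. Why imitate, and if so, how? *Journal of Economic Theory*, 1998.
- M. Weinberger and E. Ordentlich. On delayed prediction of individual sequences. *IEEE Trans. Inf. Theory*, 2002.
- J. Yi and M. Vojnović. On regret-optimal cooperative nonstochastic multi-armed bandits. *AAMAS*, 2023.
- J. Zimmert and Y. Seldin. An optimal algorithm for adversarial bandits with arbitrary delays. *AISTATS*, 2020.

## Appendix A. Proof of Lemma 5

Let $G=\bigcup_cG_c$, and give the actions outside $G$ loss 1 in every round. Under $\mathbb P_0$, the losses in $G$ are independent Bernoulli$(1/2)$ variables. For $i\in G$, the law $\mathbb P_i$ is the same except that action $i$ has mean $1/2-\varepsilon$.

Let $Y=I_\tau(V)$, where $\tau$ is uniform on $[T]$ and $V\sim w$, independently of everything else. Averaged over the losses, $R_T/Q$ is at least $\frac T2\mathbb P_0(Y\notin G)$ under $\mathbb P_0$, and at least $\varepsilon T\,\mathbb P_i(Y\ne i)$ under $\mathbb P_i$. We may therefore assume $\mathbb P_0(Y\notin G)\le\varepsilon$, and it suffices to show that $\mathbb P_i(Y\ne i)\ge1/4$ for some $i$.

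Let $O_c$ be the number of rounds in which some agent observes a loss in $G_c$. An action in $G$ reveals losses in one set, and any other action reveals losses in at most $\kappa$ sets. Hence

$$\sum_c\mathbb E_0O_c\le QT(1+\kappa\varepsilon)\le2QT.$$

With $\nu=\lfloor16QT/g\rfloor$, Markov's inequality gives $\frac1g\sum_c\mathbb P_0(O_c>\nu)\le1/8$.

We can generate the losses of $G_c$ from a table of independent rows, using the next row only in a round in which $G_c$ is observed. This preserves the joint law of actions, activations and observations, because the actions and activations of a round are independent of its losses.

Let $Z_i$ be the likelihood ratio of $\mathbb P_i$ to $\mathbb P_0$ on the first $\nu$ entries of the column of action $i$. Under $\mathbb P_0$ the $Z_i$ are independent, with mean 1 and variance

$$\chi=(1+4\varepsilon^2)^\nu-1\le(1+r)^{1/256}-1\le r/256.$$

For $i\in G_c$, the event $\{O_c\le\nu,\ Y\ne i\}$ does not depend on the rows of table $c$ after the first $\nu$. Therefore

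$$\mathbb P_i(Y\ne i)\ge\mathbb E_0\big[Z_i\,\mathbb I\{O_c\le\nu,\ Y\ne i\}\big]\ge\mathbb E_0\big[Z_i\,\mathbb I\{O_c\le\nu\}\big]-\mathbb E_0\big[Z_i\,\mathbb I\{Y=i\}\big].$$

Now average over $i\in G$. The mean of the $Z_i$ within one set has standard deviation $\sqrt{\chi/r}\le1/16$. So the first term averages to at least $7/8-1/16$. The second term averages to at most

$$\frac{1+\mathbb E_0\max_i|Z_i-1|}{gr}\le\frac{1+\sqrt{gr\chi}}{gr}\le\frac12+\frac1{16}.$$

The average of $\mathbb P_i(Y\ne i)$ is thus at least $1/4$. ∎

## Appendix B. Graph-theoretic and online learning results

**Fact 1** (Eldowa et al., 2023, Lemma 1). *Let $G$ be an undirected graph with all loops, $p$ a positive probability vector on its vertices, and $b\in[0,1]$. Then*

$$\sum_i\frac{p(i)^{1+b}}{\sum_{j\in\mathcal N^G(i)}p(j)}\le\alpha(G)^{1-b}.$$

**Fact 2** (Lattimore and Szepesvári, 2020, Theorem 28.5). *Let $\Psi$ be a Legendre function on the nonnegative orthant, such as that of Section 4. Let $x_j$ minimize $\Psi(x)+\langle x,z_1+\dots+z_{j-1}\rangle$ over $\Delta_K$. For all $y\in\Delta_K$ and $J\ge1$,*

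$$\sum_{j\le J}\langle x_j-y,z_j\rangle\le\Psi(y)-\Psi(x_1)+\sum_{j\le J}\big(\langle x_j-x_{j+1},z_j\rangle-\mathcal D_\Psi(x_{j+1},x_j)\big).$$

AdaHedge (de Rooij et al., 2014) plays $p_j(i)\propto\exp(-\eta_j\sum_{l<j}z_l(i))$ with $\eta_j=\ln K/\Gamma_{j-1}$. Here $\Gamma_j=\gamma_1+\dots+\gamma_j$, and

$$\gamma_j=\langle p_j,z_j\rangle+\frac1{\eta_j}\ln\sum_ip_j(i)e^{-\eta_jz_j(i)}\ge0,$$

with limits taken when $\eta_j=\infty$. While $\Gamma_{j-1}=0$, all past loss vectors are constant across actions and $p_j$ is uniform. So $p_j$ always has full support.

**Fact 3.** *For nonnegative vectors $z_j$ and every action $i$, AdaHedge satisfies*

$$\sum_{j\le J}\langle p_j-e_i,z_j\rangle\le2\sqrt{\ln(eK)\sum_{j\le J}V_j},\qquad\text{where }V_j=\sum_{l}p_j(l)z_j(l)^2.$$

*Proof.* By Lemma 3 of de Rooij et al. (2014), which is invariant under rescaling the losses, the regret is at most $2\Gamma_J$. Nonnegativity gives $\gamma_j\le\langle p_j,z_j\rangle\le\sqrt{V_j}$. The inequality $e^{-x}\le1-x+x^2/2$ for $x\ge0$ gives $\gamma_j\le\eta_jV_j/2$. Hence

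$$\Gamma_j^2-\Gamma_{j-1}^2=2\gamma_j\Gamma_{j-1}+\gamma_j^2\le(\ln K+1)V_j.$$

Summing over $j$ completes the proof. ∎
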